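# Maximal constraint problems in finite semilattices

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rehof and Mogensen call a finite set of meet-closed relations over a finite meet-semilattice *maximal* if adding any relation that is not meet-closed makes satisfiability **NP**-complete, constants being allowed in constraints. We ask which problems are maximal and whether they can be recognized. Assuming **P** ≠ **NP**, we show that a meet-closed problem is maximal exactly when it has none of three types of obstruction, and that it suffices to test extensions by binary relations of two simple shapes. Maximality is **coNP**-complete, even for definite inequalities with unary and binary monotone functions. It is decidable in polynomial time when the antichains of the semilattice have bounded size, and for problems with inequality over a lattice. For definite inequalities over a lattice we give an explicit criterion.

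*Keywords:* Finite semilattices; Constraint satisfiability; Maximal tractability; Minimal Taylor algebras; Program analysis

## 1. Introduction

A constraint-based program analysis typically uses a few relations over a finite semilattice. If they are closed under meets, its constraints can be solved in linear time by algorithm D of Rehof and Mogensen [14]. A designer who wants to add a relation that is not meet-closed then needs to know whether efficient solving is necessarily lost.

Rehof and Mogensen call a meet-closed problem *maximal* if every such addition makes it **NP**-complete. In each distributive semilattice they construct a maximal problem, consisting of the graph of the meet and a family of projection relations [14, Theorem 14]. For other semilattices they obtain a hard problem that depends on the added relation [14, Theorem 15]. These results leave open the question that the designer faces: *is this particular problem maximal?*

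We answer that question for all finite meet-semilattices. We assume **P** ≠ **NP** throughout, since otherwise the notion degenerates. Our structural results are the following.

- A meet-closed problem fails to be maximal exactly when one of its polymorphisms acts on some subset as a wrong semilattice on two or three elements, as the majority operation on two elements, or as $x-y+z$ modulo a prime.
- If a problem has any tractable extension that is not meet-closed, it has one by a single binary relation. This relation is a directed cycle of prime length, or a 2-cycle together with a loop.
- A definite problem over a lattice is maximal exactly when, for every covering pair $a\prec b$, some term $t$ in its functions, joins and constants satisfies $t(b,b,b)\ne t(a,b,b)\sqcup t(b,a,b)\sqcup t(b,b,a)$.

In particular, the graph of the meet is maximal by itself in every semilattice. We then determine the cost of recognizing maximal problems.

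- Maximality is **coNP**-complete, even for definite problems. In the hard instances, every obstruction comes from arithmetic modulo a large prime.
- Maximality is decidable in polynomial time for problems with inequality over lattices, and over semilattices whose antichains have bounded size.

So a top element, which makes little difference to solving definite constraints, separates **P** from **coNP**-completeness when we ask about their extensions.

On two elements the question is settled by Schaefer's theorem [15]. Jeavons and Cooper [12] proved that the class of all max-closed relations on a chain cannot be extended. The closest general results are the dichotomy theorem [7, 16] and the theory of minimal Taylor algebras [1], and we use both. They imply that a meet-closed problem is maximal exactly when the semilattice is, up to term equivalence, the only minimal Taylor reduct of its polymorphism algebra. It follows that maximal problems exist in every semilattice and can be recognized by exhaustive search.

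This reformulation gives neither a description nor a short certificate. The classification of minimal Taylor algebras is reported open already on four elements [5], and deciding whether an idempotent algebra has a semilattice term is **EXPTIME**-complete [10]. Work on the complexity of finding polymorphisms [3, 9] concerns their existence, whereas maximality is a uniqueness question. To our knowledge it has not been studied.

Section 2 fixes terminology and states the results we quote. Section 3 characterizes maximal problems, and Section 4 treats lattices. Section 5 deals with recognition. Section 6 applies the results to two program analyses from [14], and Section 7 concludes.

## 2. Maximal problems

Let $L$ be a finite meet-semilattice with meet $\sqcap$ and least element $\bot$. As in [14], a *problem* is a pair $\Gamma=(L,\mathscr S)$, where $\mathscr S$ is a finite set of relations over $L$. A constraint applies a relation of $\mathscr S$ to variables and constants, and $\Gamma$-SAT asks whether a finite set of constraints has a solution. We write $\Gamma+R$ for $(L,\mathscr S\cup\{R\})$.

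The problem $\Gamma$ is *meet-closed* if its relations are closed under coordinatewise meets. A meet-closed problem is *maximal* if $(\Gamma+R)$-SAT is **NP**-complete for every relation $R$ that is not meet-closed. We say that $\Gamma$ *has inequality* if the order $\leqslant$ is the solution set of a set of constraints. The graph of $\sqcap$ is denoted $M_L$.

For a finite set $F$ of monotone functions on $L$, the *definite problem* $\mathrm{Def}(L,F)$ consists of $\leqslant$ and the relations $\{(\mathbf x,y)\mid f(\mathbf x)\leqslant y\}$ for $f\in F$. It is meet-closed. By [14, Lemma 2] it expresses, with auxiliary variables, every inequality that has a term over $F$ on the left and a variable or constant on the right.

A *polymorphism* of $\Gamma$ is an operation on $L$ that preserves every relation of $\Gamma$ when applied coordinatewise. Because constraints may contain constants, we also require it to be *idempotent*: $f(x,\dots,x)=x$. Polymorphisms are closed under composition, and they preserve solution sets and their projections. An operation $w$ of arity $n\geqslant2$ is *cyclic* if $w(x_1,\dots,x_n)=w(x_2,\dots,x_n,x_1)$.

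**Theorem 1** (Dichotomy [2, 7, 8, 16]). *If $\Gamma$ has a cyclic polymorphism, then $\Gamma$-SAT is in* **P**. *Otherwise it is* **NP**-*complete.*

All algebras below are finite and idempotent, so congruence blocks are subuniverses. An algebra is *Taylor* if it has a cyclic term operation. A *reduct* of $\mathbf A$ has the same universe and has term operations of $\mathbf A$ as its operations. A Taylor algebra is *minimal Taylor* if it is term equivalent to each of its Taylor reducts.

**Theorem 2** (Barto, Brady, Bulatov, Kozik and Zhuk [1]). *Every Taylor algebra has a minimal Taylor reduct. If $\mathbf A$ is minimal Taylor, the following hold.*

1. *Every subalgebra of $\mathbf A$ is minimal Taylor.*
2. *If a subset $B$ is closed under a term operation $f$ and $(B,f)$ is Taylor, then $B$ is a subuniverse.*
3. *Let $o\in A$. Either some binary term operation $h$ satisfies $h(o,x)=h(x,o)=o$ for all $x\in A$, or there are a subalgebra $\mathbf E$ containing $o$ and a congruence $\theta$ of $\mathbf E$ such that $\mathbf E/\theta$ is term equivalent to one of the following:*
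   - *a two-element semilattice whose absorbing element is not the block of $o$;*
   - *the two-element majority algebra;*
   - *a non-trivial abelian group with the single operation $x-y+z$.*

The first sentence and items 1 and 2 are Propositions 5.2–5.4 of [1]. Item 3 is Theorem 5.18 of [1], applied to the set $\{o\}$ and combined with Theorem 5.12 there. It builds on Bulatov's theory of edges [6].

We also use repeatedly that a non-empty subset of $\mathbb Z_p^k$ closed under $x-y+z$, for $p$ prime, is an affine subspace. In particular, its size is a power of $p$.

## 3. Obstructions

Let $B\subseteq L$ and let $f$ be an idempotent operation on $L$. We call $(B,f)$ an *obstruction* if it has one of the following types.

- *Semilattice type.* $B=\{a,b,c\}$ with $a\ne b$ and $c\ne a\sqcap b$, the operation $f$ is binary, and $f(x,y)=c$ for all distinct $x,y\in B$. We allow $c\in\{a,b\}$.
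- *Majority type.* $|B|=2$, and $f$ is ternary and acts on $B$ as the majority operation.
- *Affine type.* $|B|$ is a prime $p$, and $f$ is ternary and acts on $B$ as $x-y+z$ under some identification of $B$ with $\mathbb Z_p$.

It is an obstruction *of $\Gamma$* if $f$ is a polymorphism of $\Gamma$. The set $B$ need not be meet-closed or definable by constraints.

A *test relation* is a relation of one of the forms

$$\{(a,b),(b,a),(c,c)\}\qquad\text{or}\qquad\{(a_0,a_1),(a_1,a_2),\dots,(a_{p-1},a_0)\}.$$

In the first form $a\ne b$ and $c\ne a\sqcap b$. In the second, $p$ is prime and the $a_i$ are distinct. No test relation is meet-closed: the first omits $(a\sqcap b,a\sqcap b)$, and the second omits the meet of all its pairs, which has equal coordinates.

Every obstruction yields a tractable extension. The proof uses a standard symmetrization over cyclic shifts (see [1, 4]).

**Lemma 3.** *If a meet-closed problem $\Gamma$ has an obstruction $(B,f)$, then $\Gamma+R$ has a cyclic polymorphism for some test relation $R\subseteq B^2$. For the majority type, $R$ can be taken to be the 2-cycle on $B$.*

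**Proof.** According to the type, let $R$ be $\{(a,b),(b,a),(c,c)\}$, the 2-cycle on $B$, or $\{(x,x+1)\mid x\in\mathbb Z_p\}$. In each case $f$ preserves $R$.

Some operation $t$ composed from $f$ is cyclic on $B$. For the first two types take $t=f$. For the affine type put $t_1=x_1$ and $t_i=f(t_{i-1},x_1,x_i)$. Then $t=t_{p+1}$ acts on $B$ as $x_1+\dots+x_{p+1}$.

Let $w(\mathbf x)$ be the meet of the values of $t$ at all cyclic shifts of $\mathbf x$. Since $\sqcap$ is a polymorphism, $w$ is a cyclic polymorphism of $\Gamma$. It agrees with $t$ on $B$, so it preserves $R$. □

The converse is the main step. Theorem 2 supplies only quotients of subalgebras, whereas an obstruction is a subset of $L$. We show that in a minimal counterexample the quotient lifts to the least elements of its blocks.

**Lemma 4.** *Let $\mathbf A$ be a minimal Taylor algebra with universe $L$. If $\sqcap$ is not a term operation of $\mathbf A$, then there is an obstruction $(B,f)$ in which $f$ is a term operation of $\mathbf A$.*

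**Proof.** Call a non-empty subuniverse $T$ *regular* if some binary term operation agrees with $\sqcap$ on $T$. In that case $(T,\sqcap)$ is a Taylor reduct of the subalgebra on $T$. By Theorem 2(1), every term operation then acts on $T$ as the meet of a non-empty set of its variables.

Fix a cyclic term operation $w$ and put $x*y=w(x,y,\dots,y)$. Longer products associate to the left. A cyclic term operation of a semilattice is the meet of all its variables. Hence $*$ agrees with $\sqcap$ on every regular subuniverse.

Since $L$ is not regular, there is an inclusion-minimal non-empty subuniverse $C$ that is not regular. Let $o$ be an element of $C$ that is minimal in $C$ under $\leqslant$. We apply Theorem 2(3) to $o$ and the subalgebra on $C$.

*Case 1: some term operation $h$ satisfies $h(o,x)=h(x,o)=o$ for all $x\in C$.* Choose $a,b\in C$ with $a*b\ne a\sqcap b$. These elements are distinct and lie together in no regular subuniverse, so they generate $C$. Thus $o=t(a,b)$ for some term operation $t$. Put

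$$f(x,y)=h\bigl(h(t(x,y),t(y,x)),\,h(x,y)\bigr),\qquad B=\{a,b,o\}.$$

Then $f(x,y)=o$ for all distinct $x,y\in B$. In particular $f$ is commutative on $B$, so $B$ is a subuniverse by Theorem 2(2). If $o=a\sqcap b$, then $f$ agrees with $\sqcap$ on $B$ and $B$ is regular, contrary to the choice of $a$ and $b$. So $(B,f)$ has semilattice type.

In the remaining cases we have a subuniverse $E\subseteq C$ containing $o$ and a congruence $\theta$ with at least two blocks. The blocks are proper subuniverses of $C$, hence regular. Each block therefore has a least element, and $*$ agrees with $\sqcap$ on it.

*Case 2: $\mathbf E/\theta$ is a two-element semilattice with absorbing block $U$, and $o\notin U$.* Since $w$ is cyclic, $*$ induces the semilattice operation on $\mathbf E/\theta$. Let $s$ be the least element of $U$, and put

$$f(x,y)=\bigl((x*y)*x\bigr)*\bigl((x*y)*y\bigr).$$

If $\{x,y\}=\{o,s\}$, then $x*y\in U$. So both outer factors lie in $U$, and one of them equals $s$. Hence $f(o,s)=f(s,o)=s$. Minimality of $o$ gives $s\ne o\sqcap s$, so $(\{o,s\},f)$ has semilattice type.

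*Case 3: $\mathbf E/\theta$ is the majority algebra or comes from an abelian group.* In the latter case we enlarge $\theta$ so that the group is $\mathbb Z_p$ for a prime $p$. The blocks are still proper, and so still regular. Let $g$ be a ternary term operation inducing the majority operation or $x-y+z$ on $\mathbf E/\theta$. Let $B$ be the set of least elements of the blocks.

We claim that any two distinct elements of $B$ generate $C$. The subalgebra they generate maps onto $\mathbf E/\theta$, because any two distinct elements generate that quotient. If the subalgebra were regular, $\mathbf E/\theta$ would have a semilattice term operation, whose absorbing element is fixed by every automorphism. But $\mathbf E/\theta$ has an automorphism without fixed points. The claim follows from the minimality of $C$.

Define

$$x\lhd y=\begin{cases}g(x,x,y)*g(x,y,x)*g(y,x,x)&\text{in the majority case,}\\ x*g(x,y,y)*g(y,y,x)&\text{in the affine case.}\end{cases}$$

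For $x,y\in E$ every factor lies in the block of $x$, and hence so does $x\lhd y$. Within one block, $g$ is the meet of a non-empty set of its variables, and each argument position of $g$ holds $y$ in some factor. The same is true of $x$ in the majority case, and $x$ is itself a factor in the affine case. So $x\lhd y=x\sqcap y$ whenever $x$ and $y$ lie in the same block.

Let $t_1,\dots,t_N$ be all the ternary term operations of $\mathbf A$, and put

$$f(\mathbf x)=\bigl(g(\mathbf x)\lhd t_1(\mathbf x)\bigr)*\dots*\bigl(g(\mathbf x)\lhd t_N(\mathbf x)\bigr).$$

Take $\mathbf x\in B^3$. Let $U$ be the block of $g(\mathbf x)$ and $s$ its least element. All the factors lie in $U$, so $f(\mathbf x)$ is their meet. If $\mathbf x$ is not constant, its entries generate $C$, so $t_i(\mathbf x)=s$ for some $i$. The $i$th factor is then $s$, and $f(\mathbf x)=s$. If $\mathbf x$ is constant, idempotence gives the same conclusion.

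Thus $B$ is closed under $f$, and $x\mapsto x/\theta$ is an isomorphism from $(B,f)$ onto $(E/\theta,g)$. So $(B,f)$ has majority or affine type. □

**Theorem 5** (Characterization). *For a meet-closed problem $\Gamma$ over a finite meet-semilattice, the following are equivalent:*

(i) *$\Gamma$ is maximal.*

(ii) *$(\Gamma+R)$-SAT is* **NP**-*complete for every test relation $R$.*

(iii) *$\Gamma$ has no obstruction.*

*The assumption* **P** ≠ **NP** *is needed only to deduce* (iii).

**Proof.** (i) implies (ii) because test relations are not meet-closed. (ii) implies (iii) by Lemma 3 and Theorem 1.

Assume (iii), and let $R$ be a relation that is not meet-closed. Suppose that $\Gamma+R$ has a cyclic polymorphism $w$, and take a minimal Taylor reduct of $(L,w)$. Its term operations preserve $R$, so $\sqcap$ is not among them. Lemma 4 then gives an obstruction of $\Gamma$, a contradiction. Hence $(\Gamma+R)$-SAT is **NP**-complete by Theorem 1. □

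**Corollary 6.** *In every finite meet-semilattice $L$, the following problems have no obstruction and are therefore maximal:*

1. *$(L,\{M_L\})$;*
2. *the problem with the relations $d\leqslant x$ and $d\not\leqslant x\sqcap y\sqcap z$, for all $d\in L\setminus\{\bot\}$.*

**Proof.** Both problems are meet-closed. Suppose that $(B,f)$ is an obstruction. For the majority and affine types, choose $b$ maximal in $B$ and $a\in B\setminus\{b\}$, so that $b\not\leqslant a$.

(1) Here $f(\mathbf x)\sqcap f(\mathbf y)=f(\mathbf x\sqcap\mathbf y)$. The three types give, respectively, the contradictions

$$\begin{aligned}c&=f(a,b)\sqcap f(b,a)=a\sqcap b,\\ b&=f(a,b,b)\sqcap f(b,a,b)\sqcap f(b,b,a)=a\sqcap b,\\ b&=f(b,a,a)\sqcap f(a,a,b)\sqcap f(b,b,b)=a\sqcap b.\end{aligned}$$

(2) Write $N_d$ for the ternary relation. For the semilattice type, the unary relations force $c\geqslant a\sqcap b$. Since $c\ne a\sqcap b$, we may assume $c\not\leqslant a$. Then $f$ maps $(a,c,c),(c,a,c)\in N_c$ to $(c,c,c)\notin N_c$.

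For the other types, $f$ preserves $N_b\cap B^3=B^3\setminus\{(b,b,b)\}$. But this set is not closed under majority, and $p^3-1$ is not a power of $p$. □

Part 1 removes both distributivity and the projection relations from [14, Theorem 14]. It can also be derived directly from Theorem 1, by an argument about commuting operations of the kind used for systems of equations in [13]. Part 2 shows that a maximal problem may need no propagation at all: its instances are solved by setting each variable to the least upper bound of its given lower bounds, if there is one, and checking the result.

## 4. Definite problems in lattices

If $\Gamma$ has inequality, its polymorphisms are monotone. When joins exist, this reduces the three types of obstruction to one. We write $a\prec b$ if $a<b$ and no element lies strictly between them.

**Lemma 7.** *Let $\Gamma$ be a meet-closed problem with inequality over a finite lattice. Then $\Gamma$ has an obstruction if and only if there are $a\prec b$ and a polymorphism $g$ with*

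$$g(a,b,b)=g(b,a,b)=g(b,b,a)=b.\tag{1}$$

*In that case $\Gamma$ has an obstruction of majority type on $\{a,b\}$.*

**Proof.** (⇐) Monotone idempotent operations preserve the interval $\{a,b\}$. If $g$ is not the majority operation on it, then after permuting variables we have $g(b,a,a)=b$. In that case $j(x,y)=g(x,y,y)$ is the join on $\{a,b\}$, and $j(j(x\sqcap y,y\sqcap z),z\sqcap x)$ is the majority operation there.

(⇒) Let $(B,f)$ be an obstruction. It suffices to find $u<v$ and a polymorphism $g$ whose values at $(u,v,v)$, $(v,u,v)$ and $(v,v,u)$ are all at least $v$. Indeed, choose $u'$ with $u\leqslant u'\prec v$. Monotonicity and $g(v,v,v)=v$ then give (1) for the pair $u'\prec v$.

For the semilattice type, $c=f(a,b)\geqslant a\sqcap b$, so we may assume $c\not\leqslant a$. Put $u=a$ and $v=a\sqcup c$. Then $f(u,v)\geqslant f(a,a)\sqcup f(a,c)=v$, and likewise $f(v,u)\geqslant v$. Take $g(x,y,z)=f(x,y)$.

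For the other types take $g=f$, let $v$ be the join of $B$, and choose $u\in B\setminus\{v\}$. For every $x\in B$, the majority type gives

$$f(u,x,x)=f(x,u,x)=f(x,x,u)=x,$$

and the affine type gives $f(u,u,x)=f(x,u,u)=x$. By monotonicity, each of the three values in question lies above every $x\in B$, and hence above $v$. □

For definite problems the condition can be read off from the functions. A *polynomial* over $(L,F)$ is a term built from variables, constants, the functions in $F$ and $\sqcup$.

**Theorem 8** (Definite problems). *Assume* **P** ≠ **NP**, *and let $L$ be a finite lattice. Then $\mathrm{Def}(L,F)$ is maximal if and only if, for every $a\prec b$, there is a ternary polynomial $t$ with*

$$t(b,b,b)\ne t(a,b,b)\sqcup t(b,a,b)\sqcup t(b,b,a).\tag{2}$$

*If a pair $a\prec b$ has no such polynomial, then adding the relation $\{(a,b),(b,a)\}$ leaves satisfiability in* **P**.

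**Proof.** Fix $a\prec b$. By Lemmas 3 and 7 and Theorems 1 and 5, it suffices to show that a polymorphism satisfying (1) exists if and only if no polynomial satisfies (2).

Let $g$ satisfy (1). Given a polynomial $t$, let $d$ be the right-hand side of (2). The relation $\{\mathbf x\mid t(\mathbf x)\leqslant d\}$ is a projection of a solution set: bound each subterm from above by a fresh variable, and write $y\sqcup y'\leqslant z$ as two inequalities. This relation contains $(a,b,b)$, $(b,a,b)$ and $(b,b,a)$. Applying $g$ gives $t(b,b,b)\leqslant d$, and monotonicity gives equality.

Conversely, suppose that no polynomial satisfies (2). For $\mathbf y\in L^3$, let $T(\mathbf y)$ be the set of polynomials $t$ with

$$t(a,b,b)\leqslant y_1,\qquad t(b,a,b)\leqslant y_2,\qquad t(b,b,a)\leqslant y_3.$$

This set contains $\bot$ and is closed under $\sqcup$. Hence the values $t(b,b,b)$ for $t\in T(\mathbf y)$ have a greatest element, which we call $g(\mathbf y)$.

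The operation $g$ is monotone. The constant $y$ shows that $g(y,y,y)\geqslant y$, and the failure of (2) shows that $g(y,y,y)\leqslant y$. Taking $t$ to be each of the three variables gives (1).

It remains to check the relations of $F$. Let $f\in F$ have arity $k$, and suppose that $f(x_1^j,\dots,x_k^j)\leqslant y_j$ for $j=1,2,3$. Put $\mathbf x_i=(x_i^1,x_i^2,x_i^3)$, and choose $t_i\in T(\mathbf x_i)$ with $t_i(b,b,b)=g(\mathbf x_i)$. Since $f$ is monotone, $f(t_1,\dots,t_k)\in T(\mathbf y)$. Evaluating at $(b,b,b)$ gives $f(g(\mathbf x_1),\dots,g(\mathbf x_k))\leqslant g(\mathbf y)$. So $g$ is a polymorphism. □

## 5. Recognizing maximal problems

Let MAXIMAL be the following decision problem: given a meet-closed problem, is it maximal? The semilattice is given by its meet table, relations by lists of tuples, and functions by operation matrices.

### 5.1. Tractable cases

Given a meet-closed $\Gamma$ and a partial idempotent operation of arity $n\leqslant3$, one can decide in polynomial time whether the operation extends to a polymorphism. This is the indicator construction of Jeavons, Cohen and Gyssens [11]. Take a variable for each element of $L^n$, and a constraint for each choice of $n$ tuples from a relation. Substitute constants for the diagonal entries and the prescribed entries. The resulting meet-closed instance has polynomial size, and arc consistency decides it.

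**Theorem 9** (Tractable recognition). *Assume* **P** ≠ **NP**.

1. MAXIMAL *is decidable in polynomial time for problems with inequality over lattices, and in particular for definite problems over lattices.*
2. *If every antichain of $L$ has at most $k$ elements,* MAXIMAL *is decidable in time $|L|^k$ times a polynomial in the input size.*

**Proof.** By Theorem 5 we must search for an obstruction. For part 1, Lemma 7 requires one extension test for each covering pair.

For part 2, the semilattice and majority types require $O(|L|^3)$ tests. Suppose that an affine obstruction $(B,f)$ contains elements $a<b$. Then $f(x,x\sqcap y,y)$ sends both $(a,b)$ and $(b,a)$ to $b$, which gives an obstruction of semilattice type. So for the affine type it suffices to test enumerations of antichains, of which there are at most $k|L|^k$. □

### 5.2. Intractability of recognition

The search through affine obstructions cannot be avoided in general. Let $G$ be a graph with vertex set $\mathbb Z_p$, where $p$ is an odd prime. Put $X=\mathbb Z_p\times\{1,2,3\}$, and let $\pi:X\to\mathbb Z_p$ be the projection.

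Distinct $u,v\in X$ *conflict* if $\pi u=\pi v$, or if $\pi u$ and $\pi v$ are adjacent and $u,v$ have the same second coordinate. The conflict-free sets of size $p$ are exactly the proper 3-colourings of $G$.

Let $L=X\cup\{\bot\}$ be the *flat* semilattice, in which distinct elements meet in $\bot$. For $Q\subseteq X^3$ put

$$Q^\bot=Q\cup(L^3\setminus X^3).$$

This relation is downward closed, and hence meet-closed. The problem $\Gamma_G$ consists of $\leqslant$ and the relations $Q^\bot$, where $Q$ is $\emptyset$ or one of

$$\begin{aligned}Q_{uv}&=\{u,v\}^3\setminus\{(u,u,u),(v,v,v)\}&&(u,v\text{ conflicting}),\\ Q_d&=\{(x,y,z)\in X^3\mid \pi x+\pi y+\pi z=d\}&&(d\in\mathbb Z_p).\end{aligned}$$

**Lemma 10.** *$\Gamma_G$ has an obstruction if and only if $G$ is 3-colourable. Every obstruction of $\Gamma_G$ has affine type and $p$ elements.*

**Proof.** Let $B$ be a colouring. For $x,y,z\in B$, let $f(x,y,z)$ be the element of $B$ lying over $\pi x-\pi y+\pi z$. On all other triples put $f(x,y,z)=x\sqcap y\sqcap z$. This operation is idempotent. It returns $\bot$ whenever an argument is $\bot$, so it is monotone.

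If $f(x,y,z)\ne\bot$, then either $x,y,z\in B$ or $x=y=z\in X$. In both cases $\pi f(x,y,z)=\pi x-\pi y+\pi z$.

Now apply $f$ to three tuples of $Q^\bot$. We may assume that the result lies in $X^3$. Then the three tuples lie in $Q$, so $Q\neq\emptyset$. If $Q=Q_d$, the result lies in $Q_d$ by linearity. If $Q=Q_{uv}$, the three tuples are equal, because $B$ contains at most one of $u$ and $v$. Hence $f$ is a polymorphism and $(B,f)$ is an obstruction.

Conversely, let $(B,f)$ be an obstruction. If it has semilattice type, then $c\ne\bot$, and we may shrink $B$ to $\{u,c\}$ for some $u\ne c$. So we may assume that $|B|=2$ or the type is affine. Put $q=|B|$. We use only that $f$ preserves the sets $Q^\bot\cap B^3$.

*First, $\bot\notin B$.* Otherwise $f$ preserves the set of triples over $B$ that contain $\bot$. For the semilattice type this fails at $(\bot,c,c),(c,\bot,c)$. For the majority type it fails at the three triples with exactly one $\bot$. For the affine type the set has $q^3-(q-1)^3$ elements. This number exceeds 1 and is congruent to 1 modulo $q$, so it is not a power of $q$.

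Next, for distinct $u,v\in B$, consider the triples

$$(v,u,u),\qquad(u,v,u),\qquad(u,u,v).\tag{3}$$

If $q=2$, then for each type their closure under $f$ contains $(u,u,u)$ or $(v,v,v)$.

*Second, $B$ is conflict-free.* Otherwise $f$ preserves some $Q_{uv}\subseteq B^3$. For $q=2$ this contradicts the remark just made. For the affine type it is impossible because 6 is not a prime power. In particular, $\pi$ is injective on $B$.

*Third, $\pi(B)=\mathbb Z_p$.* Fix distinct $u,v\in B$ and put $d=2\pi u+\pi v$. The set $Q_d\cap B^3$ contains the triples (3). Since $p$ is odd, it contains neither $(u,u,u)$ nor $(v,v,v)$. Hence $q>2$ and the type is affine.

The triples (3) are affinely independent over $\mathbb Z_q$, so $|Q_d\cap B^3|\geqslant q^2$. A triple in this set is determined by its first two entries, so every pair in $B^2$ occurs. Therefore $d-x-y\in\pi(B)$ for all $x,y\in\pi(B)$. Using this with $y=\pi v$ and then with $y=\pi u$, we see that $\pi(B)$ is closed under adding $\pi v-\pi u\ne0$. So $\pi(B)=\mathbb Z_p$, and $B$ is a colouring. □

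Taking $G$ without edges shows that no odd prime can be omitted from the definition of an obstruction. The next lemma replaces the relations of $\Gamma_G$ by total monotone functions.

**Lemma 11.** *From $G$ one can construct in polynomial time a definite problem over a meet-semilattice, with unary and binary functions, that has an obstruction if and only if $\Gamma_G$ has one.*

**Proof.** Let $R_1,\dots,R_k$ be the relations $Q^\bot$ of $\Gamma_G$, and let $K=\{0,1,\dots,k\}$ be flat with least element 0. Put

$$L'=\{(x_1,x_2,x_3,r)\in L^3\times K\mid r=0\text{ or }(x_1,x_2,x_3)\in R_r\}.$$

This set is downward closed in $L^3\times K$, so it is a meet-semilattice. Call its least element $\bot'$. We identify $x\in L$ with $(x,\bot,\bot,0)$, and $r\in K$ with $(\bot,\bot,\bot,r)$.

For $i,j\in\{1,2,3\}$, let $e_{ij}(x)$ have the $i$th coordinate of $x$ in position $j$ and least elements elsewhere. Let $\mu(x,y)\in K$ be the meet of the fourth coordinates of $x$ and $y$. Let $F$ consist of these monotone functions. Their graphs are defined by definite inequalities:

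$$\begin{aligned}y=e_{ij}(x)&\iff e_{ij}(x)\leqslant y,\ \ e_{ji}(y)\leqslant x,\ \ \mu(y,y)\leqslant\bot',\ \ e_{ll}(y)\leqslant\bot'\ (l\ne j),\\ z=\mu(x,y)&\iff \mu(x,y)\leqslant z,\ \ z\leqslant x,\ \ z\leqslant y,\ \ e_{ll}(z)\leqslant\bot'\ (l=1,2,3).\end{aligned}$$

Hence the polymorphisms of $\mathrm{Def}(L',F)$ are exactly the monotone idempotent operations that commute with the members of $F$.

Let $f$ be a polymorphism of $\Gamma_G$. Apply $f$ in the first three coordinates and the meet in the fourth. The result lies in $L'$, because a meet in $K$ equals $r\ne0$ only if all its arguments do. The operation is monotone and idempotent, and it commutes with the members of $F$. So every obstruction of $\Gamma_G$ gives one of $\mathrm{Def}(L',F)$.

Conversely, let $(B,h)$ be an obstruction of $\mathrm{Def}(L',F)$. The sets $L$ and $K$ are the fixed-point sets of $e_{11}$ and of $x\mapsto\mu(x,x)$. So $h$ restricts to operations $f$ on $L$ and $g$ on $K$. Since $h$ commutes with the $e_{i1}$ and with $\mu$, it acts as $f$ in the first three coordinates and as $g$ in the fourth, and $g$ preserves $M_K$. The operation $f$ is monotone, and it preserves $R_r$ because $g(r,\dots,r)=r$. Thus $f$ is a polymorphism of $\Gamma_G$.

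Some coordinate maps $(B,h)$ onto an obstruction. For the semilattice type, take a coordinate in which $c$ and $a\sqcap b$ differ. By idempotence, $a$ and $b$ differ there too. For the other types, take any coordinate that is not constant on $B$. It is injective on $B$, since the algebra $(B,h)$ is simple. By Corollary 6(1) this coordinate is not the fourth, so we obtain an obstruction of $\Gamma_G$. □

**Theorem 12** (Intractability of recognition). *Assume* **P** ≠ **NP**. *Then* MAXIMAL *is* **coNP**-*complete. It remains so for each of the following classes:*

1. *problems with inequality over flat semilattices, with relations of arity at most three;*
2. *definite problems over meet-semilattices, with unary and binary functions;*
3. *problems over lattices, with ternary relations.*

**Proof.** An obstruction is given by an enumerated subset and a table with at most $|L|^3$ entries, and it can be verified in polynomial time. So Theorem 5 puts MAXIMAL in **coNP**.

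For hardness we reduce from the complement of 3-colourability. By adding isolated vertices, we may assume that the number of vertices is an odd prime. Lemmas 10 and 11 then give classes 1 and 2.

For class 3, adjoin a top element $\top$ to $L$. Keep the relations $Q^\bot$ as sets of triples, drop $\leqslant$, and add

$$W_u=\{u,\top\}^3\setminus\{(\top,\top,\top)\}\qquad(u\in L).$$

All these relations are meet-closed. If $G$ is 3-colourable, define $f$ by the rule in Lemma 10. It acts as the meet on each $\{u,\top\}$, so it is again a polymorphism and gives an obstruction.

Conversely, let $(B,f)$ be an obstruction and suppose that $\top\in B$. Then $f$ preserves $W_u$ and its projection $\{u,\top\}$ for each $u\in B\setminus\{\top\}$. This excludes the majority type. For the affine type it forces $|B|=2$, and 7 is not a power of 2. For the semilattice type it forces $c=f(u,\top)=u$ for every such $u$. But then $\{a,b\}=\{c,\top\}$ and $c=a\sqcap b$, a contradiction. Hence $B\subseteq L$, and the proof of Lemma 10 shows that $G$ is 3-colourable. □

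Classes 1 and 3 show that neither hypothesis of Theorem 9(1) can be dropped.

## 6. Applications in program analysis

Theorem 8 decides maximality for two analyses discussed in [14, Section 6]. We regard both as definite problems, so constants may occur on either side of an inequality.

**Example 1** (Flow analysis). Here $L$ is the lattice of subsets of a set of labels. The conditional constraint $c_i\subseteq X\Rightarrow Y\subseteq Z$ is the inequality $f_i(X,Y)\subseteq Z$, where $f_i(X,Y)$ is $Y$ if $c_i\in X$ and $\emptyset$ otherwise.

For a covering pair $b=a\cup\{c_i\}$, the polynomial $f_i(x,f_i(y,f_i(z,b)))$ takes the value $b$ at $(b,b,b)$ and the value $\emptyset$ at the other three arguments in (2). So flow analysis is maximal for every label set. Adding any relation that is not closed under intersection makes it **NP**-complete.

**Example 2** (Usage counts). Here $L$ is the chain $0<1<\infty$. The functions are addition with $1+1=\infty$, multiplication with $0\cdot\infty=0$, and $x\rhd y$, which is 0 if $x=0$ and $y$ otherwise.

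On $\{1,\infty\}^3$, every polynomial is a constant or a join of variables. This follows by induction. If an operand is the constant 0, the result is 0 or the other operand. Otherwise both operands are at least 1 everywhere, so their sum is $\infty$, their product is their join, and $\rhd$ returns the second operand.

No such function satisfies (2) for the pair $1\prec\infty$. The analysis is therefore not maximal. It stays in **P** when extended by the constraint that one of two counts is 1 and the other is $\infty$. By Corollary 6(1), adding the graph of the meet as well makes it **NP**-complete.

## 7. Conclusion

Assuming **P** ≠ **NP**, a meet-closed problem has a tractable extension outside the meet-closed class exactly when it has an obstruction of semilattice, majority or affine type. Obstructions of the first two types can be found in polynomial time. The third type makes recognition **coNP**-complete, but it can be ignored for problems with inequality over a lattice.

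Our tractability proofs for the extensions use the dichotomy theorem. They give polynomial time and do not establish the linear bound of algorithm D.
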